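# Exact Power-Law Spectrum of the Random Feature Model at Any Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Theories of neural scaling laws take the eigenvalue decay of the feature covariance as an input, so one would like to compute this decay from the spectrum of the data. Consider data whose covariance eigenvalues are of order $j^{-\alpha}$, $\alpha>1$, passed through a random layer of width $d$ with a polynomial activation of degree $p$. For Gaussian data and weights, Paquette, Xiao and Zhu showed that the $j$-th feature eigenvalue has order $(\log^{p-1}(j+1)/j)^\alpha$ when $j\lesssim d/\log^{p+1}d$. They asked about the remaining eigenvalues and about non-Gaussian weights. We answer both questions, and we replace the order of magnitude by an asymptotic equivalent with an explicit constant, valid down to the smallest eigenvalue. The results hold for i.i.d. weights with finite moments and for data with independent principal components in an arbitrary basis. For $p\ge2$ they hold at every fixed depth $L$, with $p$ replaced by $p^L$. The proof combines a Hoeffding decomposition, a pruning of the top-degree features, and a barrier argument.

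**Keywords.** random feature model, random matrix theory, scaling law, universality

## 1 Introduction

The loss of a large neural network often falls as a power of its size and of the amount of data [11]. In solvable models of this phenomenon, the exponents are computed from the eigenvalue decay of the features on which the last layer is trained [12, 13, 16]. These features are produced from the data by layers of finite width. To connect the theory to the data, one must know how such layers transform a power-law spectrum.

Paquette, Xiao and Zhu [17] studied one Gaussian layer $W\in\mathbb R^{v\times d}$, a polynomial $f$ of degree $p$, and data $x\sim N(0,H)$ with $\lambda_j(H)\asymp j^{-\alpha}$. For $K=\mathbb E_x[\frac1df(W^\top x)^{\otimes2}]$ they proved
$$\lambda_j(K)\asymp\Big(\frac{\log^{p-1}(j+1)}{j}\Big)^{\alpha},\qquad j\le c\,d\log^{-(p+1)}d .$$
This range is a vanishing fraction of the spectrum. On the rest, for $p\ge2$, their two bounds differ by a factor $\log^{2(p+1)\alpha}d$. This leads to the question: *what is the whole spectrum, and which details of the network does it depend on?*

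We determine it for polynomial activations. For example, let $p\ge2$, $v\ge d$ and $\lambda_j(H)\sim c_Hj^{-\alpha}$, and let $a_p$ be the leading coefficient of $f$. Theorem 2.3 then gives
$$\lambda_j(K)=(1+o(1))\,(p!\,a_p)^2c_H^p\Big(\frac{\log^{p-1}j}{p!\,(p-1)!\;j}\Big)^{\alpha}\,\Phi_\alpha(j/d)$$
as $j\to\infty$, uniformly in $j\le d$. The function $\Phi_\alpha$ is explicit and depends only on $\alpha$. The laws of the weights and of the principal components of the data do not enter. Adding layers changes the constant and the power of the logarithm, but leaves $\alpha$ and $\Phi_\alpha$ unchanged.

**Related work.** For linear Gaussian sketches the order of the eigenvalues is known [12], and the spectrum has been studied by resolvent methods [13, 16]. Wortsman and Loureiro [22] describe the population operator of polynomial kernels on power-law Gaussian data, and [18] treats the associated regression problem. Barzilai and Shamir [2] bound the eigenvalues of general kernel matrices, with logarithmic losses. Deep random features in the proportional regime are analyzed in [19].

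The function $\Phi_\alpha$ comes from a positive free stable law, whose density was parametrized by Biane [4]. Cheng [9] obtains this law, with its edge, as the bulk limit of Gram matrices with a power-law population spectrum. We claim no novelty for the law. Our task is to show that it locates the individual eigenvalues of a nonlinear network, whose features are dependent and heavy-tailed.

Our bulk computation is the Marchenko–Pastur argument for dependent coordinates [1, 14], which was applied to random tensors in [6]. For the smallest eigenvalue we use the barrier method [3, 20] with the regularity shifts of Chafaï and Tikhomirov [8]. We adapt it to anisotropic vectors whose dimension exceeds their number.

**Comparison with [17].** We take two ideas from [17]: the squarefree terms of top degree dominate, and their weights are governed by a lattice point count. Theorem 2.2 contains the main theorem of [17] and strengthens it in five ways.

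1. The matching bounds extend to all $j\le d$. This answers the second open question of [17].
2. The weights need not be Gaussian, whatever the eigenvectors of $H$. This answers the third open question, which [17] settles for $p=1$. The data need not be Gaussian either.
3. The condition $v\ge d^{1/p+\epsilon}$ is relaxed to $d\le(1-\epsilon)\binom vp$, and we find the logarithmic correction in the added range.
4. For $p\geq 2$, the network may have any fixed depth.
5. The failure probability $O(\log^{-4}d)$ becomes $O(d^{-D})$ for every $D$.

Theorem 2.3, which identifies the constants, has no counterpart in [17].

**Notation.** Eigenvalues are listed in non-increasing order. We write $|\cdot|$ for the Euclidean norm or the cardinality, $\|\cdot\|$ for the operator norm, and $\odot$ for the entrywise product. The $L^m$ norm is $\|\cdot\|_m$, where $m\ge2$ is arbitrary. Constants may depend on the quantities fixed in Assumption 2.1 and on other fixed parameters, but never on $v$, $d$, $j$ or the eigenvectors of $H$. Only constants written $C_m$ depend on $m$.

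An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $C_Dd^{-D}$ for every $D$. Polynomially many such events with common constants hold simultaneously w.o.p., and in proving such a statement we may assume $d$ large. The *shadow* $\partial\mathcal F$ of a family $\mathcal F$ of $k$-element sets consists of the $(k-1)$-element subsets of its members.

## 2 Main results

We first specify the model.

**Assumption 2.1.** Fix $\alpha>1$, a polynomial $f(y)=\sum_{r\le p}a_ry^r$ of degree $p\ge1$, and a depth $L\ge1$, with $p\ge2$ if $L\ge2$. Put $P=p^L$.

- The data are $x=\sum_{s=1}^v\sqrt{h_s}\,\xi_su_s$, where $(u_s)$ is any orthonormal basis of $\mathbb R^v$ and $h_s\asymp s^{-\alpha}$. The $\xi_s$ are independent, with mean $0$, variance $1$ and uniformly bounded moments of order $2P$.
- The entries of $W_1\in\mathbb R^{v\times d}$ and $W_2,\dots,W_L\in\mathbb R^{d\times d}$ are i.i.d. and independent of $x$. Their law is fixed, with mean $0$, variance $1$ and all moments finite.

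The features and their second-moment matrix are
$$x^{(0)}=x,\qquad x^{(l)}=d^{-1/2}f(W_l^\top x^{(l-1)}),\qquad K=\mathbb E_x\big[(x^{(L)})^{\otimes2}\big].$$
For $1\le X\le v^P$, set
$$\mathcal L(X)=1+\min\{\log X,\ \log(v^P/X)\},\qquad\omega(j)=\Big(\frac{\mathcal L(j)^{P-1}}{j}\Big)^\alpha,\qquad N_*=\binom vP .$$

**Theorem 2.2.** *Let Assumption 2.1 hold and fix $\epsilon\in(0,\frac12]$. There are $c,C,v_0>0$ such that for $v\ge v_0$, w.o.p.,*
$$c\,\omega(j)\le\lambda_j(K)\le C\,\omega(j)\qquad\text{for all }1\le j\le\min\{d,(1-\epsilon)N_*\}.$$
*In particular, if $P\ge2$ and $v\ge d^{1/P+\epsilon}$, then w.o.p. $\lambda_j(K)\asymp(\log^{P-1}(j+1)/j)^\alpha$ for all $1\le j\le d$.*

The exact asymptotics involve two functions. Let $b_v$ be the $P$-fold convolution of the indicator of $[0,\log v]$. Thus $b_v(y)=y^{P-1}/(P-1)!$ for $0\le y\le\log v$. Next, put $\beta=1/\alpha$ and $\sigma_\alpha=\pi\beta/\sin(\pi\beta)$, and for $0<\varphi<\pi$ define
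$$\tau(\varphi)=1-\frac\varphi\pi+\frac{(\alpha-1)\sin\varphi\,\sin(\beta\varphi)}{\pi\sin((1-\beta)\varphi)},\qquad Q_\alpha(\tau(\varphi))=\sigma_\alpha^\alpha\,\frac{\sin(\beta\varphi)\sin^{\alpha-1}((1-\beta)\varphi)}{\sin^\alpha\varphi}.\tag{2.1}$$
By Lemma C.1, this defines a decreasing function $Q_\alpha$ on $(0,1)$, and $\Phi_\alpha(\tau)=\tau^\alpha Q_\alpha(\tau)$ extends to a positive continuous function on $[0,1]$ with
$$\Phi_\alpha(0)=1,\qquad\Phi_\alpha(1)=E_\alpha:=\sigma_\alpha^\alpha\,\frac{(\alpha-1)^{\alpha-1}}{\alpha^\alpha}.$$

**Theorem 2.3.** *Let Assumption 2.1 hold, and suppose that $|s^\alpha h_s-c_H|\le\epsilon_s$ for a fixed $c_H>0$ and a fixed sequence $\epsilon_s\to0$. Put*
$$\bar\mu_j=A^2c_H^P\Big(\frac{b_v(\log j)}{P!\;j}\Big)^\alpha,\qquad A^2=P!\,(p!\,a_p^2)^{1+p+\dots+p^{L-1}}.$$
*For every $\eta>0$ there is $j_0$ such that, whenever $v^P\ge j_0d$, w.o.p.*
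$$\Big|\frac{\lambda_j(K)}{\bar\mu_j\,\Phi_\alpha(j/d)}-1\Big|\le\eta\qquad\text{for all }j_0\le j\le d .$$

**Remark 2.4.** Both theorems also hold for the centered covariance. In the notation of Section 4 it equals $K-K_\emptyset$, which lies between $K$ and every matrix that we use for a lower bound.

**Remark 2.5.** The range of $j$ in Theorem 2.2 is essentially optimal, since $\operatorname{rank}K\le\binom{v+P}P\sim N_*$. One cannot take $\epsilon=0$. Indeed, let $f(y)=y$, $L=1$, $v=d$, with Gaussian weights. Testing $K$ on a unit vector orthogonal to $W_1^\top u_1,\dots,W_1^\top u_{d-1}$ gives $\lambda_d(K)\le h_dG^2/d$ with $G$ standard normal. The same test at the second layer shows why $p=1$ is excluded when $L\ge2$.

### 2.1 Discussion

**The end of the spectrum.** The smallest eigenvalue is asymptotic to $E_\alpha\bar\mu_d$. For the exponent $\alpha=1.31$ used in the experiments of [17], $E_\alpha\approx2.56$. This agrees qualitatively with the raised tail seen there. For $\alpha=2$ the tail is lowered instead, as $E_2=\pi^2/16$.

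**Persistence across layers.** The finite-width factor $\Phi_\alpha$ occurs only once, however many layers there are. A typical feature of rank about $d$ in the last layer is a product of features of much smaller rank in the previous layer, and finite width barely distorts those.

**Scope and limitations.** We treat polynomial activations, $\alpha>1$ and fixed depth. Theorem 2.3 does not cover bounded $j$, and we prove no rate of convergence. The terms we discard are only logarithmically fewer than those we keep, so convergence should be expected to be slow.

**Open questions.**

1. *Minimal moments.* Do $2P$ moments of the weights suffice for both theorems to hold with probability tending to one?
2. *The rank threshold.* How does $\lambda_d(K)$ behave when $d/N_*\to1$?

## 3 Warm-up: linear case

We first study the matrix $\frac1nZ^\top MZ$, where $M=\operatorname{diag}(M_1,\dots,M_N)$ is deterministic and $Z\in\mathbb R^{N\times n}$ has i.i.d. columns $z_1,\dots,z_n$. The hypothesis on the columns is chosen so that it can be verified for nonlinear features. In this section, w.o.p. and $o(1)$ refer to $n\to\infty$.

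**Definition 3.1.** Fix $\delta\in(0,1)$ and constants $C_m$. A random vector $z\in\mathbb R^N$ is *$\delta$-regular* if $z=\zeta+\mathbf e$, where $\mathbb E\zeta\zeta^\top\preceq I$ and, for all $m$, all vectors $b$ and all matrices $B$,
$$\|\langle b,\zeta\rangle\|_m\le C_m|b|,\qquad\|\zeta^\top B\zeta-\operatorname{tr}B\|_m\le C_m\|B\|N^{1-\delta},\qquad\big\||\mathbf e|^2\big\|_m\le C_mN^{1-\delta}.$$

We assume that the columns of $Z$ are $\delta$-regular. The estimates below depend on their law only through $\delta$ and $(C_m)$. By Cauchy–Schwarz, after enlarging $C_m$,
$$\big\||z|^2\big\|_m\le C_mN,\qquad\|z^\top Bz-\operatorname{tr}B\|_m\le C_m\|B\|N^{1-\delta/2}.\tag{3.1}$$

**Proposition 3.2 (Head).** *For each $\eta\in(0,1)$ there are $c,N_0>0$ such that, if $N_0\le N\le cn$, then w.o.p. at most $\eta N$ eigenvalues of $\frac1nZZ^\top$ lie outside $[1-\eta,1+\eta]$.*

*Proof.* Let $Y$ be the number of such eigenvalues, $\hat\Gamma=\frac1nZZ^\top$ and $\Gamma=\mathbb E\hat\Gamma$. By (3.1) and duality, $\Gamma-I$ has nuclear norm $O(N^{1-\delta/2})$. Counting the singular values of $\hat\Gamma-\Gamma$ and of $\Gamma-I$ that exceed $\eta/2$, we get, for $N_0$ large,
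$$Y\le4\eta^{-2}\|\hat\Gamma-\Gamma\|_F^2+\eta N/4 .$$
By Lemma A.1(a), $\|\hat\Gamma-\Gamma\|_F^2$ has $L^m$ norm at most $C_mN^2/n$. If $N\le n^{2/3}$, Markov's inequality finishes the proof.

If $N>n^{2/3}$, choose $c$ so that $\mathbb EY\le\eta N/2$. Replacing one column changes $Y$ by $O(1)$, so Lemma A.1(b) gives $\mathbb P(Y>\eta N)\le2\exp(-c'n^{1/3})$. ∎

For the next two propositions, fix $\Lambda\ge1$, assume $N\le\Lambda n$ and $0<M_k\le\Lambda$, and put
$$\psi(s)=\frac1n\sum_{k=1}^N\frac{sM_k}{1+sM_k}.$$

**Proposition 3.3 (Bulk).** *Fix $t,\eta>0$ and let $\hat s=\frac1n\operatorname{tr}(\frac1nZ^\top MZ+t)^{-1}$. Then w.o.p. $|t\hat s+\psi(\hat s)-1|\le\eta$.*

*Proof.* Let $y_i=n^{-1/2}M^{1/2}z_i$ and $R=(\sum_iy_iy_i^\top+t)^{-1}$, and let $R_i$ be the same resolvent without $y_i$. For deterministic $B$ of bounded norm,
$$y_i^\top R_iBy_i=\tfrac1n\mathbb E\operatorname{tr}(RBM)+o(1)\quad\text{in }L^2.\tag{3.2}$$
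This follows from (3.1) conditionally on $R_i$, the fact that $R-R_i$ has rank at most one and norm at most $1/t$, and Lemma A.1(b).

Put $\varrho=\frac1n\mathbb E\operatorname{tr}(RM)$. The Sherman–Morrison formula gives
$$\operatorname{tr}B-t\operatorname{tr}(RB)=\sum_i\frac{y_i^\top R_iBy_i}{1+y_i^\top R_iy_i}.$$
By (3.2), therefore,
$$\frac1n\operatorname{tr}B=\frac1n\mathbb E\operatorname{tr}\Big[RB\Big(t+\frac M{1+\varrho}\Big)\Big]+o(1).$$
Take $B=M(t+M/(1+\varrho))^{-1}$, so that the right side is $\varrho+o(1)$. In terms of $\bar s=1/(t(1+\varrho))$, this says $t\bar s+\psi(\bar s)=1+o(1)$.

By the Schur complement formula, the $i$-th diagonal entry of $(\frac1nZ^\top MZ+t)^{-1}$ is $1/(t(1+y_i^\top R_iy_i))$. Hence $\mathbb E\hat s=\bar s+o(1)$. Finally, $\hat s$ concentrates by Lemma A.1(b), and $\psi$ is $\Lambda^2$-Lipschitz. ∎

**Proposition 3.4 (Edge).** *Fix $s,\eta>0$. Then w.o.p.*
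$$\lambda_n\Big(\frac1nZ^\top MZ\Big)\ge\frac{\psi(s)-1}s-\eta .$$

We will rewrite this as a count of the positive eigenvalues of $\frac1nZZ^\top-\lambda M^{-1}$. The following lemma makes that count.

**Lemma 3.5.** *Fix $\kappa\in(0,1)$ and let $N\le n/\kappa$. Let $\zeta_1,\dots,\zeta_n\in\mathbb R^N$ be i.i.d. and $\delta$-regular with $\mathbf e=0$. Let $B_0\preceq-\kappa I$ and $t_0>0$ be deterministic, and suppose that*
$$g:=\tfrac1n\operatorname{tr}(t_0-B_0)^{-1}\ge1+\kappa,\qquad t_0\ge\kappa+\frac1{g-1}.$$
*Then w.o.p. $\lambda_n(B_0+\frac1n\sum_i\zeta_i\zeta_i^\top)\ge\kappa/2$.*

*Proof.* Note that $N/n\ge gt_0>1$. With the convention $\lambda_0=\infty$, put
$$B_i=B_0+\frac1n\sum_{k\le i}\zeta_k\zeta_k^\top,\qquad F_i(t)=\frac1n\operatorname{tr}(t-B_i)^{-1},\qquad J_i=(-\kappa/2,\ \lambda_i(B_i)).$$
Interlacing gives $\lambda_{i+1}(B_i)\le-\kappa$. So $J_i$ contains no eigenvalue of $B_i$, and $F_i\le2\kappa^{-2}$ on $J_i$.

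Let $\theta=n^{-\delta/8}$. We move a barrier $t$ downward from $t_0$ so that it lies in $J_i$ at stage $i$ and the potential $F_i(t)$ never decreases. Each stage $i=0,\dots,n-1$ consists of Steps 1 and 2. We stop early if $t$ becomes negative or if (3.4) fails.

*Step 1: Regularity shifts.* As long as $F_i(t-\theta^4)\ge F_i(t)+\theta^2$, replace $t$ by $t-\theta^4$. When this ends, write $R=(t-B_i)^{-1}=R_{\rm far}+R_{\rm near}$, where $R_{\rm near}$ carries the eigenvalues $r$ of $R$ with $|r|>\theta^{-4}$. These are negative, because the positive ones are at most $1/\kappa$.

Each eigenvalue $r$ contributes the positive amount $\theta^4r^2/(n(1-\theta^4r))$ to $F_i(t-\theta^4)-F_i(t)$. If $r<-\theta^{-4}$, this amount is at least $|r|/(2n)$. Hence
$$\operatorname{tr}|R_{\rm near}|\le2n\theta^2,\qquad\|R\|\le2n\theta^2.\tag{3.3}$$

*Step 2: Adding a vector.* The vector $\zeta=\zeta_{i+1}$ is independent of $R$. Let $(b_k)$ be an orthonormal eigenbasis of $R$. Since $\|R_{\rm far}\|N^{1-\delta}=O(n\theta^4)$, regularity gives, w.o.p.,
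$$\max_k\langle\zeta,b_k\rangle^2\le\theta^{-1},\qquad|\zeta^\top R_{\rm far}\zeta-\operatorname{tr}R_{\rm far}|\le n\theta.\tag{3.4}$$
As $\operatorname{tr}R_{\rm far}\ge\operatorname{tr}R\ge ng$, (3.3) and (3.4) imply $\frac1n\zeta^\top R\zeta\ge g-3\theta$. Move the barrier to $t'=t-\Delta_i$, where
$$\Delta_i=\frac{1+\sqrt\theta}{n(g-1)}\min\Big\{\frac{\zeta^\top R^2\zeta}{\operatorname{tr}R^2},\ \frac1\theta\Big\}.$$
On (3.4), the minimum equals its first argument. By (3.3), $\Delta_i\|R\|=O(\theta)$.

Let $R'=(t'-B_i)^{-1}=R(I-\Delta_iR)^{-1}$. Then $R'\succeq R$, so
$$q:=\tfrac1n\zeta^\top R'\zeta\ge g-3\theta>1.$$
Thus $\det(t'-B_{i+1})=(1-q)\det(t'-B_i)$ has the opposite sign to $\det(t'-B_i)$. By interlacing, $B_{i+1}$ has exactly $i+1$ eigenvalues above $t'$, that is, $t'\in J_{i+1}$. Moreover, by Sherman–Morrison,
$$F_{i+1}(t')-F_i(t)=\frac{\Delta_i}n\operatorname{tr}(RR')-\frac{\zeta^\top R'^2\zeta}{n^2(q-1)}\ge\frac{\zeta^\top R^2\zeta}{n^2(g-1)}\Big[(1+\sqrt\theta)(1-C\theta)-(1+C\theta)\Big]\ge0$$
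for large $n$.

*Step 3: Total displacement.* The potential stays in $[g,2\kappa^{-2}]$. So there are $O(\theta^{-2})$ regularity shifts over all stages, of total length $O(\theta^2)$.

Set $\Delta_i=0$ after an early stop. We have $0\le\Delta_i\le C/(n\theta)$. Since $\mathbb E\zeta\zeta^\top\preceq I$, the conditional mean of $\Delta_i$ is at most $(1+\sqrt\theta)/(n(g-1))$. By Lemma A.1(c),
$$\sum_i\Delta_i\le\frac{1+\sqrt\theta}{g-1}+\theta$$
except with probability $\exp(-cn\theta^4)$. Hence w.o.p. (3.4) never fails and the barrier stays above $\kappa-O(\sqrt\theta)\ge\kappa/2$. The process then reaches stage $n$, where the barrier lies in $J_n$. ∎

*Proof of Proposition 3.4.* We may assume that the claimed bound is positive. Then $N>n$, and $\lambda:=(\psi(s)-1)/s-\eta/2$ lies in $[\eta/2,\Lambda/s]$. By Sylvester's law of inertia, it suffices to show that $\frac1nZZ^\top-\lambda M^{-1}$ has $n$ positive eigenvalues. We show this for its compression to a subspace.

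Let $\Pi$ project onto the eigenvectors of $\mathbb E\,\mathbf e\mathbf e^\top$ with eigenvalue at most $N^{-\delta/2}$. Its kernel has dimension $O(N^{1-\delta/2})=o(n)$. W.o.p., $|\mathbf e_i|^2\le N^{1-\delta/2}$ for all $i$. Apply Lemma A.1(d) to the matrices $\Pi\mathbf e_i\mathbf e_i^\top\Pi$ truncated at this level, with $a=N^{1-\delta/2}$ and $t=N^{1-\delta/4}$. Writing $\vartheta=N^{-\delta/8}$, we obtain w.o.p.
$$\Big\|\frac1n\sum_i\Pi\mathbf e_i\mathbf e_i^\top\Pi\Big\|\le C\vartheta^2.$$
Now use $zz^\top\succeq(1-\vartheta)\zeta\zeta^\top-\vartheta^{-1}\mathbf e\mathbf e^\top$. On the range of $\Pi$ this gives
$$\Pi\Big(\frac1nZZ^\top-\lambda M^{-1}\Big)\Pi\succeq(1-\vartheta)\Big(B_0+\frac1n\sum_i\Pi\zeta_i\zeta_i^\top\Pi\Big)-C\vartheta I,\qquad B_0=-\frac{\lambda\,\Pi M^{-1}\Pi}{1-\vartheta}.$$
Take $t_0=s\lambda$. By interlacing, with the first trace taken on the range of $\Pi$,
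$$\frac1n\operatorname{tr}(t_0-B_0)^{-1}=\frac1n\operatorname{tr}(t_0+\lambda M^{-1})^{-1}+o(1)=\frac{\psi(s)}{s\lambda}+o(1)=1+\frac{1+s\eta/2}{t_0}+o(1).$$
Since $t_0\in[s\eta/2,\Lambda]$, Lemma 3.5 applies to the vectors $\Pi\zeta_i$ with some $\kappa=\kappa(s,\eta,\Lambda)$. The $n$-th eigenvalue of the compression is therefore w.o.p. at least $(1-\vartheta)\kappa/2-C\vartheta>0$. ∎

## 4 Higher order case: polynomial networks

We now reduce $K$ to the linear case, assuming throughout that $v$ is large. In multi-index notation, each layer is a polynomial in $\xi$:
$$x^{(l)}=\sum_{|\nu|\le p^l}h^{\nu/2}\xi^\nu c^{(l)}_\nu .$$
We identify a set with its indicator multi-index. Then $c^{(0)}_{\{s\}}=u_s$, and the other $c^{(0)}_\nu$ vanish. If $w_i$ is the $i$-th column of $W_l$, then
$$(c_\nu^{(l)})_i=d^{-1/2}\sum_{r=0}^pa_r\sum_{\nu^1+\dots+\nu^r=\nu}\ \prod_{k=1}^r\langle w_i,c^{(l-1)}_{\nu^k}\rangle.\tag{4.1}$$
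The number of terms in (4.1) is bounded in terms of $P$.

We use the Hoeffding decomposition [10] in $\xi$. For $T\subset[v]$ with $|T|\le P$, let $\mathcal H_T$ be the span of the functions $\prod_{s\in T}(\xi_s^{k_s}-\mathbb E\xi_s^{k_s})$ with $1\le k_s\le P$. These spaces are mutually orthogonal. The monomial $\xi^\nu$ is the sum over $T$ of its components
$$\prod_{s\in T}(\xi_s^{\nu_s}-\mathbb E\xi_s^{\nu_s})\prod_{s\notin T}\mathbb E\xi_s^{\nu_s}\in\mathcal H_T .$$
Such a component has $L^2$ norm $O(1)$. It vanishes unless $\nu_s\ge1$ on $T$ and $\nu_s\ne1$ off $T$, a condition that we write as $\nu\sim T$.

Let $x_T$ be the coordinatewise component of $x^{(L)}$ in $\mathcal H_T$, and let $K_T=\mathbb E_x[x_Tx_T^\top]$. Then
$$K=\sum_{|T|\le P}K_T,\qquad K_T\succeq0,\qquad\operatorname{rank}K_T\le P^P.\tag{4.2}$$
Write $h_T=\prod_{s\in T}h_s$, and $K_{\mathcal T}=\sum_{T\in\mathcal T}K_T$ for a family $\mathcal T$.

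If $|S|=P$, only $\nu=S$ contributes to $x_S$, so $K_S=h_S(c_S^{(L)})^{\otimes2}$. These matrices form the *principal term*. To normalize them, let $\mathcal P(U)$ be the set of partitions of a $p^l$-element set $U$ into $p$ blocks of size $p^{l-1}$. Put
$$q_l=|\mathcal P(U)|=\frac{(p^l)!}{p!\,((p^{l-1})!)^p},\qquad A_0=1,\qquad A_l=p!\,a_p\sqrt{q_l}\,A_{l-1}^p,\qquad\bar c^{(l)}_U=c_U^{(l)}/A_l .$$
For $\nu=U$, only $r=p$ contributes to (4.1), which becomes
$$\sqrt d\,(\bar c_U^{(l)})_i=q_l^{-1/2}\sum_{\pi\in\mathcal P(U)}\prod_{S\in\pi}\langle w_i,\bar c_S^{(l-1)}\rangle.\tag{4.3}$$
The identity $A_l^2/(p^l)!=p!\,a_p^2\,\big(A_{l-1}^2/(p^{l-1})!\big)^p$ shows that $A_L^2$ is the constant $A^2$ of Theorem 2.3.

For a family $\mathcal I$ of $P$-element sets, let $Z_{\mathcal I}$ have rows $\sqrt d\,\bar c_S^{(L)}$, $S\in\mathcal I$. Its columns are i.i.d. given $W_1,\dots,W_{L-1}$, and
$$K_{\mathcal I}=\frac1dZ_{\mathcal I}^\top\operatorname{diag}(\mu_S)Z_{\mathcal I},\qquad\mu_S=A^2h_S.\tag{4.4}$$
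List the $P$-element sets as $S_1,\dots,S_{N_*}$ so that $\mu_k:=\mu_{S_k}$ is non-increasing. Let $\mu'_1\ge\mu_2'\ge\cdots$ list the numbers $h_T$ with $|T|<P$. The next lemma is proved in Appendix B.

**Lemma 4.1.**

1. *We have $\mu_k\asymp\omega(k)$, and $\mu_k'\le\epsilon'_k\,\omega(k)$ for a sequence $\epsilon_k'\to0$ that does not depend on $v$.*
2. *For each $\eta>0$ there are $\delta,N_0>0$ such that, for $N_0\le N\le N_*$, some $\mathcal I\subset\{S_1,\dots,S_N\}$ has $|\mathcal I|\ge(1-\eta)N$ and $|\partial\mathcal I|\le N^{1-\delta}$.*
3. *Under the hypothesis of Theorem 2.3, if $\mathcal L(j)\to\infty$ and $k\asymp j$, then $\mu_k\sim\bar\mu_k\sim(k/j)^{-\alpha}\bar\mu_j$.*

### 4.1 Principal term

For non-Gaussian weights, the projections $\langle u_s,w\rangle$ are dependent and their products can degenerate. For example, $(w_1+w_2)(w_1-w_2)=0$ when the coordinates are random signs. The next lemma controls this effect through the overlaps $|u_s\odot u_t|$.

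Let $w$ have i.i.d. coordinates with the law of the weights, and let $(u_s)$ be any orthonormal system. For a family $\mathcal F$ of $p$-element sets of indices, put $y_S=\prod_{s\in S}\langle u_s,w\rangle$. Let $\tilde y_S$ be the polynomial obtained from $y_S$ by deleting every monomial in which a coordinate of $w$ is repeated. Write $\tilde y=(\tilde y_S)_{S\in\mathcal F}$.

**Lemma 4.2.** *Suppose that $|u_s\odot u_t|\le\rho\le1$ whenever $s\ne t$ lie in a common member of $\mathcal F$. Then:*

1. *$\|y_S-\tilde y_S\|_m\le C_m\rho$ for $S\in\mathcal F$;*
2. *$\mathbb E\tilde y\tilde y^\top\preceq I$, every entry of $\mathbb E\tilde y\tilde y^\top-I$ is $O(\rho)$, and $\|\langle b,\tilde y\rangle\|_m\le C_m|b|$;*
3. *$\|\tilde y^\top B\tilde y-\operatorname{tr}B\|_m\le C_m\|B\|\big(\rho|\mathcal F|+\sqrt{|\mathcal F||\partial\mathcal F|}\big)$.*

*Proof.* For $R\subset S$, let $Y_R=\sum_aw_a^{|R|}\prod_{s\in R}u_s(a)$. Möbius inversion over the partitions $\mathcal R$ of $S$ gives
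$$\tilde y_S=\sum_{\mathcal R}\prod_{R\in\mathcal R}(-1)^{|R|-1}(|R|-1)!\,Y_R .$$
The partition into singletons contributes $y_S$. We bound the factors according to $|R|$.

- If $|R|=1$, Lemma A.1(a) gives $\|Y_R\|_m\le C_m$.
- If $R=\{s,t\}$, orthogonality gives $Y_R=\sum_a(w_a^2-1)u_s(a)u_t(a)$, so $\|Y_R\|_m\le C_m\rho$.
- If $R$ contains distinct $r,s,t$, then $\|Y_R\|_m\le C_m\sum_a|u_r(a)u_s(a)u_t(a)|\le C_m\rho$ by Cauchy–Schwarz.

Hölder's inequality now gives (1).

The polynomials in (2) and (3) have degree at most two in each coordinate of $w$. By Lemma A.2, we may assume that $w$ is standard Gaussian and that $m=2$. The $y_S$ are then orthonormal. Also $\tilde y_S$ is the orthogonal projection of $y_S$ onto the span of the multilinear monomials of degree $p$, since these are orthogonal to all other monomials of degree $p$. With (1), this proves (2).

For (3), take $B$ symmetric. By (1), replacing $\tilde y$ by $y=(y_S)$ costs $O(\|B\|\rho|\mathcal F|)$ in $L^2$, and $\mathbb Ey^\top By=\operatorname{tr}B$. Let $J$ be the Jacobian of $y$ in the independent Gaussian variables $\langle u_s,w\rangle$. For every $b$,
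$$|Jb|^2=\sum_{S\in\mathcal F}\Big(\sum_{s\in S}b_s\,y_{S\setminus\{s\}}\Big)^2\le p\,|b|^2\sum_{R\in\partial\mathcal F}y_R^2 .$$
Lemma A.1(e) yields
$$\operatorname{Var}(y^\top By)\le4\|B\|^2\,\mathbb E\big[\|J\|^2|y|^2\big]\le C\|B\|^2|\partial\mathcal F||\mathcal F|.\qquad∎$$

**Proposition 4.3 (Principal term).** *For each $\eta\in(0,\frac12)$ there are $\delta$, $N_0$ and $(C_m)$ with the following property. If $N_0\le N\le\min\{N_*,d/\eta\}$, there is a deterministic $\mathcal I\subset\{S_1,\dots,S_N\}$ with $|\mathcal I|\ge(1-\eta)N$ such that, w.o.p. over $W_1,\dots,W_{L-1}$, the conditional law of a column of $Z_{\mathcal I}$ is $\delta$-regular.*

*Proof.* *Step 1: Pruning.* Take the family of Lemma 4.1(2) for $\eta/2$, and write the bound on its shadow as $N^{1-3\gamma}$. Call a pair $s\ne t$ *bad* if $|u_s\odot u_t|>N^{-\gamma}$. Since $\sum_t|u_s\odot u_t|^2=1$, each $s$ is in at most $N^{2\gamma}$ bad pairs.

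A member $S$ containing a bad pair is specified by the set $S\setminus\{t\}$ in the shadow, an element $s$ of that set, and a bad partner $t$ of $s$. So there are at most $PN^{1-\gamma}\le\eta N/2$ such members. Delete them to obtain $\mathcal I$.

Let $\mathcal I_l$ consist of the $p^l$-element subsets of members of $\mathcal I$. If $l<L$, these are proper subsets, so
$$|\mathcal I_l|\le2^P|\partial\mathcal I|\le Cd^{1-3\gamma}\qquad(1\le l<L).\tag{4.5}$$
We prove the following statement by induction on $l=0,\dots,L-1$.

$(\mathrm H_l)$ For some $\gamma_l>0$ and $\rho_l=CN^{-\gamma_l}\le1$, w.o.p. over $W_1,\dots,W_l$ there are orthonormal vectors $(u_S)_{S\in\mathcal I_l}$ with $|\bar c^{(l)}_S-u_S|\le\rho_l$. Moreover, $|u_S\odot u_{S'}|\le\rho_l$ whenever $S,S'$ are disjoint subsets of a common member of $\mathcal I$.

The pruning gives $(\mathrm H_0)$.

*Step 2: One neuron.* Let $1\le l\le L$. Condition on $W_1,\dots,W_{l-1}$ in the event of $(\mathrm H_{l-1})$, and put $\rho=\rho_{l-1}$. Apply Lemma 4.2 to the system $(u_S)$ and the family $\mathcal F=\bigcup_{U\in\mathcal I_l}\mathcal P(U)$.

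For a column $w$ of $W_l$, let $z_U(w)$ be the right side of (4.3), and set
$$\zeta_U(w)=q_l^{-1/2}\sum_{\pi\in\mathcal P(U)}\tilde y_\pi .$$
The families $\mathcal P(U)$ are disjoint, so $\zeta=O\tilde y$ for a matrix $O$ with $OO^\top=I$. Replacing each $\bar c_S^{(l-1)}$ in (4.3) by $u_S$ costs $C_m\rho$ in $L^m$, by Hölder's inequality. With $\Gamma=\mathbb E\zeta\zeta^\top$, Lemma 4.2 therefore gives
$$\|z_U-\zeta_U\|_m\le C_m\rho,\qquad\Gamma\preceq I,\qquad\Gamma_{UU}\ge1-C\rho,\qquad\|\langle b,\zeta\rangle\|_m\le C_m|b|.\tag{4.6}$$

*Step 3: An inner layer.* Suppose that $l<L$. Let $\hat c_U=d^{-1/2}(\zeta_U(w_i))_{i\le d}$, and let $\hat\Gamma$ be the Gram matrix of these vectors. By (4.6), Lemma A.1(a) and Markov's inequality, w.o.p. for all $U,U'\in\mathcal I_l$,
$$|\bar c_U^{(l)}-\hat c_U|^2\le C\rho^2,\qquad|\hat\Gamma_{UU'}-\Gamma_{UU'}|\le d^{\gamma-1/2},\qquad\max_i|\hat c_U(i)|\le d^{-1/4}.$$
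Since $(I-\Gamma)^2\preceq I-\Gamma$, each column of $I-\Gamma$ has squared length $O(\rho)$. By (4.5), each column of $\hat\Gamma-\Gamma$ has squared length $O(d^{-\gamma})$.

As $|\mathcal I_l|\le d$, the matrix with columns $\hat c_U$ has a polar decomposition $V\hat\Gamma^{1/2}$ in which $V$ has orthonormal columns $u_U$. Then
$$|\hat c_U-u_U|^2=\big((\hat\Gamma^{1/2}-I)^2\big)_{UU}\le\big((\hat\Gamma-I)^2\big)_{UU}\le C(\rho+d^{-\gamma}).$$
Also $|u_U\odot u_{U'}|\le\max_i|u_U(i)|\le d^{-1/4}+|\hat c_U-u_U|$. Since $d\ge\eta N$, this proves $(\mathrm H_l)$ for $N_0$ large.

*Step 4: The last layer.* Let $l=L$. A member of $\partial\mathcal F$ is a partition of a subset of a member of $\partial\mathcal I$. So $|\partial\mathcal F|\le CN^{1-3\gamma}$, while $|\mathcal F|\le CN$. Lemma 4.2(3), applied to $O^\top BO$, gives
$$\|\zeta^\top B\zeta-\operatorname{tr}B\|_m\le C_m\|B\|N(\rho+N^{-\gamma}).$$
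By (4.6), $\mathbf e=z-\zeta$ satisfies $\||\mathbf e|^2\|_m\le C_m\rho^2N$. Together with (4.6), these are the conditions of Definition 3.1. ∎

### 4.2 Sub-leading terms

The remaining terms can be controlled through their ranks and traces alone. Since $\mathcal L$ is at least $1$ and is $1$-Lipschitz in $\log X$, we have, with $\alpha'=(1+\alpha)/2$,
$$(j/k)^{2\alpha}\lesssim\frac{\omega(k)}{\omega(j)}\lesssim(j/k)^{\alpha'}\quad(j\le k),\qquad\sum_{\Lambda j<k\le N_*}\omega(k)\lesssim\Lambda^{1-\alpha'}j\,\omega(j)\quad(\Lambda\in\mathbb N).\tag{4.7}$$

**Lemma 4.4.** *For every deterministic family $\mathcal T$, w.o.p. $\operatorname{tr}K_{\mathcal T}\le C\sum_{T\in\mathcal T}h_T$. The constants do not depend on $\mathcal T$.*

*Proof.* We first show that, uniformly in $\nu$,
$$\big\|(|c_\nu^{(l)}|^2-C)_+\big\|_m\le C_md^{-1/2}.\tag{4.8}$$
This is clear for $l=0$. Given the earlier layers, (4.1) expresses $|c_\nu^{(l)}|^2$ as an average of $d$ i.i.d. variables with conditional $L^m$ norms at most $C_m\Xi$, where
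$$\Xi=\Big(1+\max_{\nu'\le\nu}|c_{\nu'}^{(l-1)}|^2\Big)^p.$$
Lemma A.1(a) gives $\|(|c_\nu^{(l)}|^2-C\Xi)_+\|_m\le C_md^{-1/2}\|\Xi\|_m$. The maximum has at most $2^P$ terms, so the induction hypothesis gives $\|(\Xi-C)_+\|_m\le C_md^{-1/2}$. This proves (4.8).

Next, since $\sum_sh_s=O(1)$,
$$\sum_{\nu\sim T}h^{\nu/2}\le\prod_{s\in T}\Big(\sum_{k=1}^Ph_s^{k/2}\Big)\prod_{s\notin T}\Big(1+\sum_{k=2}^Ph_s^{k/2}\Big)\le C\sqrt{h_T}.$$
By the triangle inequality and Cauchy–Schwarz,
$$\operatorname{tr}K_T\le C\Big(\sum_{\nu\sim T}h^{\nu/2}|c^{(L)}_\nu|\Big)^2\le C\sqrt{h_T}\sum_{\nu\sim T}h^{\nu/2}|c_\nu^{(L)}|^2 .$$
So $\operatorname{tr}K_{\mathcal T}$ is bounded by a combination of the $|c_\nu^{(L)}|^2$ with deterministic nonnegative coefficients, whose sum is at most $C\sum_{\mathcal T}h_T$. Now apply (4.8) with the inequalities of Minkowski and Markov. ∎

**Proposition 4.5.** *W.o.p., $\lambda_j(K)\le C\omega(j)$ for all $j\le\min\{d,N_*\}$. Moreover, for each $\eta\in(0,1)$ and each sufficiently large integer $\Lambda$, there is $j_0$ such that w.o.p., for all $j_0\le j\le\min\{d,N_*/\Lambda\}$, the matrix $K-\sum_{k\le\Lambda j}K_{S_k}$ has at most $\eta j$ eigenvalues above $\eta\,\omega(j)$.*

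*Proof.* For bounded $j$, use $\lambda_j(K)\le\operatorname{tr}K\le C$. Otherwise let $r=\lfloor j/(4P^P)\rfloor$. Remove from (4.2) the $r$ sets of size $P$ with the largest weights, and the $r$ smaller sets with the largest weights. The removed part has rank at most $j/2$. By Lemma 4.4, Lemma 4.1(1) and (4.7), the rest has trace at most $Cj\omega(j)$. Hence $\lambda_j(K)\le2C\omega(j)$.

For the second claim, remove the $r=\lfloor\eta j/(2P^P)\rfloor$ smaller sets with the largest weights. Their total rank is at most $\eta j/2$. The rest has trace at most
$$C\Lambda^{1-\alpha'}j\omega(j)+C\Big(\sup_{k>r}\epsilon_k'\Big)r\,\omega(r)\le\tfrac12\eta^2j\,\omega(j)$$
when $\Lambda$ and $j_0$ are large. So it has at most $\eta j/2$ eigenvalues above $\eta\omega(j)$. ∎

## 5 Proof of Theorems 2.2 and 2.3

We apply the results of Section 3 conditionally on $W_1,\dots,W_{L-1}$, on the event of Proposition 4.3.

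*Proof of Theorem 2.2.* The upper bound is in Proposition 4.5. By monotonicity of the eigenvalues, it suffices to prove the lower bound for $j$ larger than a constant.

Apply Proposition 4.3 with $\eta=\epsilon/4$ and $N=\lfloor j/(1-\epsilon)\rfloor\le\min\{2j,N_*\}$. For large $j$, the family $\mathcal I$ satisfies $(1-\epsilon/2)|\mathcal I|\ge j$. By (4.2) and (4.4),
$$K\succeq\mu_N\cdot\tfrac1dZ_{\mathcal I}^\top Z_{\mathcal I},\qquad\mu_N\asymp\omega(j).$$
It remains to show that w.o.p. $\lambda_j(\frac1dZ_{\mathcal I}^\top Z_{\mathcal I})\gtrsim1$.

If $j\le cd$ with $c$ small, this follows from Proposition 3.2 with $\eta=\epsilon/2$.

If $j>cd$, let $Z'$ consist of the first $j$ columns of $Z_{\mathcal I}$. Apply Proposition 3.4 with $n=j$, $M=I$ and $s=4/\epsilon$. Here
$$\psi(s)\ge\frac{1+\epsilon/2}{1+\epsilon/4}\ge1+\frac\epsilon5,$$
so w.o.p. $\lambda_j(\frac1jZ'^\top Z')\ge\epsilon^2/40$. Interlacing gives $\lambda_j(\frac1dZ_{\mathcal I}^\top Z_{\mathcal I})\ge c\epsilon^2/40$. A union bound over $j$ proves the first statement.

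Finally, if $v\ge d^{1/P+\epsilon}$ and $d$ is large, then $d\le N_*/2$ and $\mathcal L(j)\asymp\log(j+1)$ for $j\le d$. ∎

*Proof of Theorem 2.3.* Fix a small $\eta>0$. We prove the claim with error $O(\eta)$, where the implicit constants do not depend on $\eta$. We enlarge $j_0$ as needed. Since $\mathcal L(j)\ge\log j_0$ for $j_0\le j\le d$, Lemma 4.1(3) applies throughout this range.

Take $\Lambda$ as in Proposition 4.5, with $\Lambda^{1-\alpha}\le\eta$. Let $\mathcal I(j)$ be the family given by Proposition 4.3 for $N=\Lambda j$ and tolerance $\eta/\Lambda$. It omits at most $\eta j$ of the sets $S_1,\dots,S_{\Lambda j}$. Hence, w.o.p.,
$$K-K_{\mathcal I(j)}\succeq0\ \text{ has at most $2\eta j$ eigenvalues above }C\eta\bar\mu_j.\tag{5.1}$$

*Step 1: The head.* Apply Proposition 3.2 with tolerance $\eta/\Lambda$. It gives $c>0$ such that, for $j\le cd$, w.o.p. $\frac1dZ_{\mathcal I(j)}Z_{\mathcal I(j)}^\top$ differs by rank at most $\eta j$ from a matrix with spectrum in $[1-\eta,1+\eta]$. With $r=\lceil\eta j\rceil$, Weyl's inequalities, (4.4) and (5.1) give
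$$(1-\eta)\mu_{j+2r}\le\lambda_j(K)\le(1+\eta)\mu_{j-3r}+C\eta\bar\mu_j .$$
By Lemma 4.1(3), $\lambda_j(K)=(1+O(\eta))\bar\mu_j$. Decrease $c$ so that $|\Phi_\alpha-1|\le\eta$ on $[0,c]$ and $Q_\alpha(1-2c)\le E_\alpha+\eta$. The claim follows for $j\le cd$.

*Step 2: The bulk.* Let $\mathcal J=\mathcal I(d)\setminus\{S_k:k\le\eta d\}$. The columns of $Z_{\mathcal J}$ are still regular, and $M=\operatorname{diag}(\mu_S/\bar\mu_d)_{S\in\mathcal J}$ has norm at most $2\eta^{-\alpha}$. By Lemma 4.1(3), the corresponding function $\psi$ satisfies
$$\psi(s)=\int_0^\Lambda\frac{s\,d\tau}{\tau^\alpha+s}+O(\eta)=\sigma_\alpha s^\beta+O((1+s)\eta).\tag{5.2}$$
For $t>0$, let $s_\alpha(t)$ be the positive solution of
$$ts+\sigma_\alpha s^\beta=1.\tag{5.3}$$
The left side of (5.3) has slope at least $t$ in $s$. So Proposition 3.3 and (5.2) give, w.o.p.,
$$\frac1d\operatorname{tr}(K_{\mathcal J}/\bar\mu_d+t)^{-1}=s_\alpha(t)+O_t(\eta).$$
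By (5.1), $(K-K_{\mathcal J})/\bar\mu_d$ is the sum of two positive semidefinite matrices, one of rank at most $3\eta d$ and one of norm $O(\eta)$. The same estimate therefore holds for $K/\bar\mu_d$. This step can be repeated with any smaller $\eta$, while keeping the constant $c$ of Step 1.

In particular, $s_\alpha$ is a pointwise limit of Stieltjes transforms of probability measures on $[0,\infty)$, and $ts_\alpha(t)\to1$ as $t\to\infty$. By Helly's theorem, $s_\alpha$ is the transform of a probability measure $\mathfrak m_\alpha$, and convergence of transforms at all rational $t>0$ implies weak convergence to $\mathfrak m_\alpha$. So each weak neighborhood of $\mathfrak m_\alpha$ contains all probability measures on $[0,\infty)$ whose transforms are close enough to $s_\alpha$ at finitely many points. For $j_0$ large, it therefore contains the spectral distribution of $K/\bar\mu_d$ w.o.p.

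By Lemma C.1, the upper quantile function of $\mathfrak m_\alpha$ is $Q_\alpha$, which is continuous and strictly decreasing. Hence w.o.p.
$$|\lambda_j(K)/\bar\mu_d-Q_\alpha(j/d)|\le\eta\qquad\text{for all }cd\le j\le(1-c)d.\tag{5.4}$$
In this range, Lemma 4.1(3) gives $\bar\mu_dQ_\alpha(j/d)=(1+O(\eta))\bar\mu_j\Phi_\alpha(j/d)$, and $Q_\alpha\ge E_\alpha$. This proves the claim there.

*Step 3: The edge.* By Lemma C.1, $(\sigma_\alpha s^\beta-1)/s$ has maximum $E_\alpha$ over $s>0$. Apply Proposition 3.4 at the maximizer and use (5.2). This gives, w.o.p.,
$$\lambda_d(K)\ge\lambda_d(K_{\mathcal J})\ge(E_\alpha-O(\eta))\,\bar\mu_d .$$
For $j>(1-c)d$, monotonicity and (5.4) give $\lambda_j(K)\le(E_\alpha+2\eta)\bar\mu_d$. In this range, $\bar\mu_j\Phi_\alpha(j/d)=(E_\alpha+O(\eta))\bar\mu_d$ as well. This completes the proof. ∎

## Appendix A: Concentration inequalities

**Lemma A.1.** *The following are standard.*

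(a) *(Burkholder [7], with Minkowski's inequality.) Martingale differences $D_i$ in a Hilbert space satisfy $\|\sum_iD_i\|_m^2\le(m-1)^2\sum_i\|D_i\|_m^2$ for $m\ge2$.*

(b) *(Bounded differences [15].) If a function $F$ of $n$ independent variables changes by at most $a$ when one variable is changed, then $\mathbb P(|F-\mathbb EF|>t)\le2\exp(-2t^2/(na^2))$.*

(c) *(Azuma [15].) If $n$ real martingale differences are bounded by $a$ in absolute value, their sum exceeds $t$ with probability at most $\exp(-t^2/(2na^2))$.*

(d) *(Matrix Chernoff [21].) Let $X_i\succeq0$ be independent $N\times N$ matrices with $\|X_i\|\le a$ and $\|\sum_i\mathbb EX_i\|\le a$. Then $\mathbb P(\|\sum_iX_i\|\ge t)\le N(ea/t)^{t/a}$ for $t\ge ea$.*

(e) *(Gaussian Poincaré [5].) If $\mathbf g$ is standard Gaussian and $F$ is a polynomial, then $\operatorname{Var}F(\mathbf g)\le\mathbb E|\nabla F(\mathbf g)|^2$.*

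**Lemma A.2.** *Let $F$ be a polynomial of degree at most $k$, and of degree at most two in each variable. Let $w$ have i.i.d. coordinates with the law of the weights. Then $\mathbb EF(w)=\mathbb EF(\mathbf g)$ and $\|F(w)\|_m\le C_{m,k}\|F(\mathbf g)\|_2$.*

*Proof.* Expand $F$ in products of $1$, $w_a$ and $w_a^2-1$, and group the terms by their last variable:
$$F=F_0+\sum_a\big(w_aF_a+(w_a^2-1)F_a'\big).$$
Here $F_0$ is a constant, and $F_a,F_a'$ are polynomials of the same type in $w_1,\dots,w_{a-1}$, of degree at most $k-1$. The summands are martingale differences under both laws, so both means equal $F_0$. By Lemma A.1(a) and induction on $k$,
$$\|F(w)\|_m^2\le C_{m,k}\Big(F_0^2+\sum_a\big(\|F_a(\mathbf g)\|_2^2+2\|F_a'(\mathbf g)\|_2^2\big)\Big)=C_{m,k}\|F(\mathbf g)\|_2^2.\qquad∎$$

## Appendix B: Lattice point counting

Let $\mathcal N(X)$ count the $P$-element subsets of $[v]$ whose elements have product at most $X$. Let $\mathcal N'(X)$ count the tuples in $[v]^{P-1}$ with product at most $X$.

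**Lemma B.1.** *Let $X\le v^P$ be larger than a suitable constant, and let $1\le Y\le X^{1/(4P)}$. Then*
$$\sum_{s\le Y}\mathcal N'(X/s)\lesssim\frac{\log(eY)}{\log X}\,X\mathcal L(X)^{P-1},\tag{B.1}$$
$$\mathcal N(X)\asymp X\mathcal L(X)^{P-1},\qquad P!\,\mathcal N(X)=Xb_v(\log X)+O\big(X\mathcal L(X)^{P-2}\big).\tag{B.2}$$

*Proof.* The case $P=1$ is immediate, so let $P\ge2$. Summing over all entries but the last gives $\mathcal N'(X)\le X\log^{P-2}(eX)$. If $X\le v^{P-1/2}$, then $\mathcal L(X)\asymp\log X$, and (B.1) follows. Otherwise the left side of (B.1) is at most $Yv^{P-1}\le Xv^{-1/4}\lesssim X/\log X$.

Let $V(X)$ be the volume of $\{t\in[1,v]^P:\prod_rt_r\le X\}$. Rounding coordinates down shows that the number of integer tuples in this set is at least $V(X)$. The disjoint cubes $\prod_r(s_r-1,s_r]$ show that at most $V(X)$ of these tuples have no entry equal to $1$. The tuples with an entry $1$ or a repeated entry number $O(\mathcal N'(X))$. Hence
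$$P!\,\mathcal N(X)=V(X)+O(\mathcal N'(X)),\qquad V(X)=X\int_0^\infty e^{-r}b_v(\log X-r)\,dr .$$
We have $b_v(y)=(\log v)^{P-1}b(y/\log v)$, where $b$ is the density of a sum of $P$ independent uniform variables on $[0,1]$. This density is Lipschitz, symmetric about $P/2$, positive on $(0,P)$, and equal to $y^{P-1}/(P-1)!$ on $[0,1]$. So, with $y_*=\min\{y,P\log v-y\}$,
$$b_v(y)\asymp y_*^{P-1},\qquad|b_v'(y)|\lesssim y_*^{P-2}\quad\text{a.e. on }(0,P\log v).\tag{B.3}$$
The derivative bound gives $V(X)=Xb_v(\log X)+O(X\mathcal L(X)^{P-2})$, and so $V(X)\lesssim X\mathcal L(X)^{P-1}$. Restricting the integral to $r\in[\frac14,\frac12]$ gives the matching lower bound. Now (B.2) follows from (B.1) with $Y=1$. ∎

*Proof of Lemma 4.1.* (1) Let $X_k$ be the $k$-th smallest product of a $P$-element set. Then $\mu_k\asymp X_k^{-\alpha}$, and $X_k\to\infty$ with $k$, uniformly in $v$. The claims are clear for bounded $k$.

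For large $k$, (B.2) and $\mathcal N(X_k/2)<k\le\mathcal N(X_k)$ give $k\asymp X_k\mathcal L(X_k)^{P-1}$. Thus $|\mathcal L(k)-\mathcal L(X_k)|\le C+C\log\mathcal L(X_k)$. It follows that $\mathcal L(k)\asymp\mathcal L(X_k)$ and $\mu_k\asymp\omega(k)$.

Now fix $R\ge1$. By (B.1), the number of sets of size less than $P$ with product at most $RX_k$ is at most
$$P\,\mathcal N'(\min\{RX_k,v^P\})\le C_R\,k/\log X_k .$$
This is less than $k$ for large $k$, and then $\mu_k'\le CR^{-\alpha}\omega(k)$ with $C$ independent of $R$.

(2) The sets $S_1,\dots,S_N$ have products at most $X=\min\{CX_N,v^P\}$, and $X\mathcal L(X)^{P-1}\asymp N$. Discard those with an element at most $X^{2\delta}$. By (B.1), there are at most $C(\delta+1/\log X)N$ of them. This is at most $\eta N$ for small $\delta$ and large $N$.

Every set in the shadow of the remaining family has product at most $X^{1-2\delta}$. So the shadow has at most $\mathcal N'(X^{1-2\delta})\le N^{1-\delta}$ members for large $N$.

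(3) Let $\mathcal L(X)\to\infty$. A set with $h_S\ge c_H^PX^{-\alpha}$ has product at most $CX$. By (B.1) with $Y=\log X$, all but $o(X\mathcal L(X)^{P-1})$ of the sets with product at most $CX$ have all their elements above $\log X$. For these sets,
$$h_S=(1+o(1))\,c_H^P\prod_{s\in S}s^{-\alpha}.$$
By (B.2) and (B.3),
$$\#\{S:h_S\ge c_H^PX^{-\alpha}\}=(1+o(1))\,Xb_v(\log X)/P!\,.$$
Take $X=(1\pm\eta)P!\,k/b_v(\log k)$ with $\eta\in(0,1)$ fixed. Then $|\log X-\log k|=O(\log\mathcal L(k))$, so $b_v(\log X)\sim b_v(\log k)$ by (B.3). The count is therefore $(1\pm\eta+o(1))k$. As $\eta$ is arbitrary, $\mu_k\sim\bar\mu_k$.

Finally, (B.3) gives $b_v(\log k)\sim b_v(\log j)$ when $k\asymp j$. ∎

## Appendix C: The limiting profile

The following computation is Biane's parametrization [4] in our normalization; see also [9].

**Lemma C.1.** *Let $\chi(s)=\sigma_\alpha s^{\beta-1}-1/s$. Then $\max_{s>0}\chi(s)=E_\alpha$. Let $\mathfrak m_\alpha$ be a probability measure on $[0,\infty)$ such that $\int(y+t)^{-1}\mathfrak m_\alpha(dy)$ solves (5.3) for all $t>0$. Then:*

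1. *$\mathfrak m_\alpha$ is carried by $(E_\alpha,\infty)$ and has a positive continuous density there;*
2. *the function $\tau$ in (2.1) decreases strictly from $1$ to $0$, and $\mathfrak m_\alpha((Q_\alpha(\tau),\infty))=\tau$;*
3. *$Q_\alpha(\tau)\to E_\alpha$ as $\tau\to1$, and $\tau^\alpha Q_\alpha(\tau)\to1$ as $\tau\to0$.*

*Proof.* On $(0,\infty)$, $\chi$ is maximal where $\sigma_\alpha(1-\beta)s^\beta=1$, and its value there is $E_\alpha$.

Let $G(z)=\int(y-z)^{-1}\mathfrak m_\alpha(dy)$. Equation (5.3) says that $\chi(G(z))=z$ for $z<0$. By analytic continuation, this holds in the upper half-plane, with the principal branch.

Let $z\to y>E_\alpha$ from the upper half-plane. Every limit point of $G(z)$ is finite and nonzero, since $\chi(s)\to0$ as $|s|\to\infty$ and $|\chi(s)|\to\infty$ as $s\to0$. Write such a point as $re^{i\varphi}$ with $0\le\varphi\le\pi$. We cannot have $\varphi=0$, because $y>E_\alpha$. We cannot have $\varphi=\pi$, because $\chi$ is not real there. The imaginary and real parts of $\chi(re^{i\varphi})=y$ give
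$$\sigma_\alpha r^\beta=\frac{\sin\varphi}{\sin((1-\beta)\varphi)},\qquad y=y(\varphi):=\sigma_\alpha^\alpha\frac{\sin(\beta\varphi)\sin^{\alpha-1}((1-\beta)\varphi)}{\sin^\alpha\varphi}.$$
The logarithmic derivative of $y(\varphi)$ is positive, because $a\cot(a\varphi)>\cot\varphi$ for $0<a<1$. So $y(\varphi)$ increases from $E_\alpha$ to $\infty$, and the limit point is unique. By Stieltjes inversion, $\mathfrak m_\alpha$ has the positive continuous density $r\sin\varphi/\pi$ on $(E_\alpha,\infty)$.

A primitive of $s\chi'(s)$ is $\log s-(\alpha-1)\sigma_\alpha s^\beta$. Hence
$$\mathfrak m_\alpha\big((E_\alpha,y(\varphi)]\big)=\frac1\pi\operatorname{Im}\big[\log s-(\alpha-1)\sigma_\alpha s^\beta\big]_{s=re^{i\varphi}}=1-\tau(\varphi).$$
This tends to $1$ as $\varphi\to\pi$, so there is no other mass. We have proved (1), (2) and the first limit in (3).

Finally, as $\varphi\to\pi$, we have $\tau(\varphi)\sim\alpha(\pi-\varphi)/\pi$ and $y(\varphi)\sim(\pi\beta/(\pi-\varphi))^\alpha$. This gives the second limit. ∎
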